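# The Minimax Regret of Contextual Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of contextual logistic bandits with $K$ arms per round, dimension $d$, horizon $T$, and reward variances as small as $1/\kappa$. Let $k=\min\{d,\log K\}$. It is shown that the minimax regret against an oblivious sequence of arm sets is
$$\min\left\{T,\ \sqrt{KdT},\ \sqrt{dkT}+\kappa dk\right\},$$
up to factors polylogarithmic in $\kappa$, $T$ and the norm bound on the parameter, whenever $d$ exceeds a constant multiple of $\log^3\kappa$. The last term is attained by a polynomial-time algorithm that needs no diversity assumption on the contexts and adapts to the variances of the optimal arms. For polynomially many arms, this improves the best known bound of order $\sqrt{dT}$ without diversity from $\kappa\sqrt{dT}+(\kappa d)^{5/2}$ to $\sqrt{dT}+\kappa d$. The lower bounds show that the additive term $\kappa d^2$ in existing bounds for large arm sets is necessary. They also show that logarithmic dependence on $K$ cannot be obtained without paying for $\kappa$.

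## 1 Introduction

The logistic bandit is the standard model for sequential decisions with binary rewards. In each round the learner is shown $K$ feature vectors in $\mathbb R^d$, chooses one, and receives a reward whose log-odds are linear in the chosen vector. For linear rewards, regret of order $\sqrt{dT}$, up to logarithms of $K$ and $T$, is attainable on every oblivious sequence of arm sets (Auer, 2002; Chu et al., 2011). The logistic model has a further parameter $\kappa$, the reciprocal of the smallest reward variance, which is exponential in the range of the log-odds. How the best possible regret depends jointly on $d$, $K$, $T$ and $\kappa$ has remained open. This paper answers the question up to logarithmic factors.

The upper bound (Theorem 2) is of order $\sqrt{dkV}+\kappa dk$, where $k=\min\{d,\log K\}$ and $V\le T/4$ is the total reward variance of the optimal arms. The main obstacle is the bias of the maximum likelihood estimator, which can exceed its standard deviation until the sample size reaches order $d^2$. Here that estimator is replaced by a randomized update under which a centered Gaussian error stays centered and Gaussian. The update can use only observations of small leverage, while an arbitrary sequence of contexts contains observations of large leverage. A potential argument shows that ignoring them costs no extra power of $d$. Three lower bounds then complete the characterization (Theorem 3).

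The closest earlier results are as follows. Li et al. (2017) and Jun et al. (2021) obtained leading terms $\kappa\sqrt{dT}$ and $\sqrt{dT}$, respectively, for independent contexts satisfying a minimum eigenvalue condition. Bae and Lee (2026) removed this diversity condition, with regret $\kappa\sqrt{dT}+(\kappa d)^{5/2}$. Mason et al. (2022) obtained $\sqrt{dV}+\kappa d^2$ for a fixed arm set, identified the role of the bias, and asked whether the $d^2$ is inherent. Theorem 3 shows that it is inherent for exponentially many arms and is not for polynomially many, even if the arms change every round. On the side of lower bounds, Dong et al. (2019) used nearly orthogonal arms to build hard logistic instances. Jun et al. (2021) showed that an additive $\kappa$ is needed in pure exploration, and Rajaraman et al. (2024) studied the initial phase of nonlinear bandits on the unit ball. The constructions here are related to these, but track $\kappa$, $d$ and $K$ together.

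## 2 Notation and review of logistic bandits

Let $\mu(u)=(1+e^{-u})^{-1}$ and $\dot\mu=\mu(1-\mu)$. Relative entropy is denoted by $D(\cdot\|\cdot)$, the standard normal density by $\varphi$, and $\|x\|_A^2=x^TAx$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Numbered constants are fixed. Two standard facts are
$$\dot\mu(u)\le e^{|u-u'|}\dot\mu(u'),\qquad D\big(\mathrm{Ber}(\mu(u))\,\|\,\mathrm{Ber}(\mu(u'))\big)\le\tfrac12(u-u')^2\max_{[u,u']}\dot\mu. \tag{1}$$

Fix integers $d\ge1$ and $K,T\ge2$, and real numbers $1\le B\le S$, all known to the learner.

**Definition 1.** An *instance* consists of a vector $\theta\in\mathbb R^d$ with $\|\theta\|\le S$ and nonempty subsets $\mathcal X_1,\dots,\mathcal X_T$ of the unit ball. Each $\mathcal X_t$ has at most $K$ elements, and $|x^T\theta|\le B$ for every $x\in\mathcal X_t$.

The instance is fixed before play, and is otherwise arbitrary. In round $t$ the learner sees $\mathcal X_t$, chooses $x_t\in\mathcal X_t$, and observes $y_t\sim\mathrm{Ber}(\mu(x_t^T\theta))$. With $x_t^*$ a best arm in $\mathcal X_t$, the regret is
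$$R_T=E\sum_{t=1}^T\big[\mu(x_t^{*T}\theta)-\mu(x_t^T\theta)\big].$$
The minimax regret $R_T^*$ is the infimum over learners of the supremum of $R_T$ over instances. Define
$$\kappa=\frac1{\dot\mu(B)},\qquad k=\min\{d,\log K\},\qquad V=\sum_{t=1}^T\dot\mu(x_t^{*T}\theta),$$
$$\gamma=\max_{x_1\in\mathcal X_1,\dots,x_T\in\mathcal X_T}\log\det\Big(I+S^2\sum_{t=1}^Tx_tx_t^T\Big).$$
Note that $e^B\le\kappa\le4e^B$ and $\gamma\le d\log(1+TS^2)$. Table 1 collects the known upper bounds.

| Source | Arm sets | Regret |
|---|---|---|
| Faury et al. (2022), Lee et al. (2024) | arbitrary | $d\sqrt V+\kappa d^2$ |
| Foster and Rakhlin (2020) | arbitrary | $\sqrt{KdT}$ |
| Li et al. (2017) | independent, diverse | $\kappa\sqrt{dT}+\mathrm{poly}(\kappa,d,1/\sigma_0)$ |
| Jun et al. (2021) | independent, diverse | $\sqrt{dT}+\mathrm{poly}(\kappa,d,1/\sigma_0)$ |
| Mason et al. (2022) | fixed | $\sqrt{dV}+\kappa d^2$ |
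| Bae and Lee (2026) | no diversity | $\kappa\sqrt{dT}+(\kappa d)^{5/2}$ |
| Theorem 2 | any oblivious sequence | $\sqrt{dV}+\kappa d$ |

*Table 1: Regret bounds, with logarithmic factors (including $\log K$) and dependence on $S$ omitted. Here $\sigma_0^2\le1/d$ is the smallest eigenvalue of the second moment matrix of the contexts. The definition of $\kappa$ varies slightly among the sources.*

## 3 A randomized update that preserves Gaussian errors

This section concerns a fixed design. Its starting point is the following calculation, which is the sufficiency argument of Stefanski and Carroll (1987) for logistic regression with normal measurement error.

**Lemma 1.** *Let $U\sim N(\eta,s^2)$ and $Y\sim\mathrm{Ber}(\mu(\eta))$ be independent, and put $Z=U+s^2Y$. Given $Z$, draw $Y'\sim\mathrm{Ber}(\mu(Z-s^2/2))$. Then $Z-s^2Y'\sim N(\eta,s^2)$.*

*Proof.* The conditional odds of $Y=1$ given $Z=z$ are
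$$e^\eta\,\frac{\varphi((z-s^2-\eta)/s)}{\varphi((z-\eta)/s)}=e^{z-s^2/2}.$$
Hence $(Z,Y')$ has the law of $(Z,Y)$. ∎

The update does not use $\eta$. With $y^*=2Y-1$, it moves $U$ by $y^*s^2$ with probability $h(y^*U+s^2/2)$, where $h(v)=\mu(-v)$. Invariance amounts to the relation $h(-v)=e^vh(v)$, which defines the margin losses conformable to the logistic distribution in Buzas (2023). A randomized rating update with a known, non-Gaussian invariant law was given by Bolsinova et al. (2022).

To turn Lemma 1 into an estimator, a wrong initial law must be forgotten. The jumps alone cannot do this, because they preserve $U$ modulo $s^2$. The next lemma shows that a very small amount of diffusion is enough to repair the defect.

### 3.1 A logarithmic Sobolev inequality with jumps

Write $\mathrm{Ent}_\pi(f)=E_\pi f\log f-E_\pi f\log E_\pi f$. The following criterion of Miclo (1999) will be used. Let $\pi$ be a positive probability on $\mathbb Z$ with median $j_0$, and let $a_j>0$. With $\Pi_j=\sum_{i\ge j}\pi_i$, put
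$$H_+=\sup_{j>j_0}\ \Pi_j\log(1/\Pi_j)\sum_{i=j_0+1}^{j}\frac1{a_{i-1}},$$
and define $H_-$ by reflection. Then for every $g$,
$$\mathrm{Ent}_\pi(g^2)\le C\max\{H_+,H_-\}\sum_ja_j(g_{j+1}-g_j)^2. \tag{2}$$

**Lemma 2.** *Let $0<s\le1$. Suppose $g>0$ and $g^2\varphi$ is the density of a bounded random variable plus an independent nondegenerate normal variable. Put*
$$\Delta(z)=\min\{\varphi(z),\varphi(z+s)\}\,\big(g(z+s)-g(z)\big)^2 .$$
*Then*
$$\mathrm{Ent}_\varphi(g^2)\le Cs^2\int (g')^2\varphi\,dz+\frac C{s^2}\int(1+s^2z^2)\Delta(z)\,dz .$$

*Proof.* For $r\in[0,s)$ put $z_j=r+js$, $m(r)=s\sum_j\varphi(z_j)$ and $\pi^r_j=s\varphi(z_j)/m(r)$. The standard normal law is the mixture of the lattice laws $\pi^r$ with mixing measure $m(r)\,dr/s$. By Poisson summation,
$$m(r)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/s^2}\cos(2\pi lr/s).$$
Thus $1/2\le m\le2$ and $(\log m)''\le1$ on the whole line. Let $G(r)^2=E_{\pi^r}g^2$ and $\mathcal E(r)=\mathrm{Ent}_{\pi^r}(g^2)$. Then
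$$\mathrm{Ent}_\varphi(g^2)=\mathrm{Ent}_{m\,dr/s}(G^2)+\int_0^s\mathcal E(r)\,m(r)\frac{dr}s. \tag{3}$$

*Between lattices.* The hypothesis on $g$ permits termwise differentiation, which gives
$$(G^2)'=2E_{\pi^r}[gg']-\mathrm{Cov}_{\pi^r}(g^2,z).$$
The cumulant generating function of $z$ under $\pi^r$ is $v\mapsto v^2/2+\log m(r-v)-\log m(r)$. Its second derivative is at most $2$. The variational formula for entropy therefore gives $|E_\nu z-E_{\pi^r}z|\le2\sqrt{D(\nu\|\pi^r)}$ for every law $\nu$. Taking $\nu=g^2\pi^r/G^2$ yields $|\mathrm{Cov}_{\pi^r}(g^2,z)|\le2G\sqrt{\mathcal E}$, and so
$$(G')^2\le2E_{\pi^r}(g')^2+2\mathcal E .$$
The uniform law on $[0,s]$ satisfies a logarithmic Sobolev inequality with constant $Cs^2$. By bounded perturbation (Holley and Stroock, 1987), so does $m\,dr/s$. Hence (3) is at most
$$Cs^2\int(g')^2\varphi\,dz+C\int_0^s\mathcal E(r)\,m(r)\frac{dr}s. \tag{4}$$

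*Within a lattice.* Fix $r$, drop it from the notation, and take $a_j=s^{-2}(1+s^2z_j^2)\min\{\pi_j,\pi_{j+1}\}$ in (2). Pairing points on the two sides of zero gives $\pi\{j\ge1\}\le\pi\{j\le-1\}$ and $\pi\{j\le-2\}\le\pi\{j\ge0\}$. So there is a median $j_0\in\{-1,0\}$.

Fix $j>j_0$, and put $z=z_j\ge0$ and $N=1+1/(s(1+z))$. Then
$$\Pi_j=\pi_j\sum_{l\ge0}e^{-lsz-l^2s^2/2}\le CN\pi_j .$$
Also $\Pi_j\ge\frac12\int_z^\infty\varphi$, so $\log(1/\Pi_j)\le C(1+z)^2$.

For $j_0<i\le j$ one has $0\le z_i\le z$ and $a_{i-1}\ge(1+s^2z_i^2)\pi_i/(6s^2)$. Moreover,
$$\frac{(1+s^2z^2)\pi_j}{(1+s^2z_i^2)\pi_i}\le(1+z^2-z_i^2)\,e^{-(z^2-z_i^2)/2}\le4e^{-(z^2-z_i^2)/4}\le4e^{-(j-i)sz/4}.$$
There are at most $1+z/s$ such indices. Use this count when $z\le1$ and the geometric series when $z>1$. In both cases,
$$\sum_{i=j_0+1}^j\frac1{a_{i-1}}\le\frac{Cs^2N}{(1+s^2z^2)\pi_j}.$$
The product of the three bounds is at most
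$$\frac{Cs^2N^2(1+z)^2}{1+s^2z^2}=\frac{C(1+s+sz)^2}{1+s^2z^2}\le C.$$
Thus $H_+\le C$. The same argument gives $H_-\le C$, since $1+s^2z_j^2$ and $1+s^2z_{j+1}^2$ are within a factor $3$ of each other. Integrating (2) against $m(r)\,dr/s$ and substituting in (4) proves the lemma. ∎

### 3.2 Entropy contraction from one observation

**Definition 2.** Given a center $\bar u$, a radius $b\ge1$, scales $0<s_0<s\le1$ and a label $y\in\{0,1\}$, the *scalar update* of a number $u$ consists of three steps.

1. If $|u-\bar u|>3b$, replace $u$ by a uniform draw from $[\bar u-s_0,\bar u+s_0]$.
2. Add an independent $N(0,s^2-s_0^2)$ variable to $u$.
3. Put $z=u+s^2y$, draw $y'\sim\mathrm{Ber}(\mu(z-s^2/2))$, and return $z-s^2y'$.

**Lemma 3.** *Let $u\sim\nu$ and $y\sim\mathrm{Ber}(\mu(\eta))$ be independent, where $|\eta-\bar u|\le b$. Suppose that $0<\omega\le\dot\mu(\eta)$, that $s^2\le2s_0^2$, and that $\tau=s_0^{-2}-s^{-2}$ satisfies $\tau\ge\omega s^2/b^2$. Then the law $\nu'$ of the output satisfies*
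$$D\big(\nu'\,\|\,N(\eta,s^2)\big)\le\Big(1-\frac{c_0\omega s_0^2}{b^2}\Big)D\big(\nu\,\|\,N(\eta,s_0^2)\big)+2e^{-1/(4s^2)}$$
*for a universal constant $c_0>0$.*

*Proof.* Let $D_0$ and $D_1$ be the divergences from $N(\eta,s_0^2)$ before and after step 1. Let $D_2$ and $D_3$ be the divergences from $N(\eta,s^2)$ after steps 2 and 3. Assume $D_0<\infty$.

*Step 1.* Write $\nu=(1-p)\nu_{\rm in}+p\nu_{\rm out}$ according to whether $|u-\bar u|\le3b$. The supports are disjoint, so $D_0$ equals the weighted average of the two divergences minus the binary entropy $H(p)$.

The outer set has reference probability at most $e^{-2b^2/s_0^2}$, so $\nu_{\rm out}$ has divergence at least $2b^2/s_0^2$. The uniform law that replaces it has divergence at most $b^2/(2s_0^2)+1/2$. The difference is at least $s^{-2}$. By convexity of relative entropy,
$$D_1-D_0\le H(p)-ps^{-2}\le\log(1+e^{-1/s^2})\le e^{-1/s^2}. \tag{5}$$

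*Step 2.* Put $r_1=s^2-s_0^2=\tau s_0^2s^2$. For $0<r\le r_1$, let $f_r$ be the density, relative to $N(\eta,s_0^2+r)$, of the law obtained after adding noise of variance $r$. Let $I_r$ be the integral of $(f_r')^2/f_r$ under that reference law. By de Bruijn's identity, $D_1-D_2\ge\frac12\int_0^{r_1}I_r\,dr$.

The function $f_{r_1}(u)$ is the mean of $f_r$ under a normal law of fixed variance and mean $\eta+a(u-\eta)$, where $a=(s_0^2+r)/s^2\le1$. Differentiating and applying the Cauchy–Schwarz inequality gives $I_{r_1}\le I_r$. With $g(z)=f_{r_1}(\eta+sz)^{1/2}$, it follows that
$$D_1-D_2\ge\frac{r_1I_{r_1}}2=2\tau s_0^2\int(g')^2\varphi\ \ge\ \frac{\omega s^4}{b^2}\int(g')^2\varphi. \tag{6}$$

*Step 3.* The pair $(u,y)$ has divergence $D_2$ from its reference law $N(\eta,s^2)\otimes\mathrm{Ber}(\mu(\eta))$. By Lemma 1 and data processing, $D_3$ is at most the divergence of $u+s^2y$ from its reference law. The chain rule then gives
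$$D_2-D_3\ge\int\big(p_0(z)+p_1(z)\big)\,\mathrm{Ent}_{\pi_z}(g^2)\,dz.$$
Here $p_1(z)=\mu(\eta)\varphi(z)$ and $p_0(z)=(1-\mu(\eta))\varphi(z+s)$. The law $\pi_z$ puts masses proportional to $p_1(z)$ and $p_0(z)$ on the points $z$ and $z+s$.

For nonnegative $g$ one has $\mathrm{Ent}(g^2)\ge\mathrm{Var}(g)$. Indeed, if $Eg^2=1$, Jensen's inequality gives $\mathrm{Ent}(g^2)\ge-\log(Eg)^2\ge1-(Eg)^2$. Since $p_0p_1/(p_0+p_1)\ge\dot\mu(\eta)\min\{\varphi(z),\varphi(z+s)\}$,
$$D_2-D_3\ge\omega\int\Delta(z)\,dz. \tag{7}$$

*Combining the steps.* Apply Lemma 2 to $D_2=\mathrm{Ent}_\varphi(g^2)$. Where $|sz|\le6b$, the weight $1+s^2z^2$ is at most $37b^2$. Elsewhere use $\Delta(z)\le(g^2\varphi)(z)+(g^2\varphi)(z+s)$. After step 2, $u-\eta$ is a variable bounded by $4b$ plus a centered normal variable of variance at most $s^2$. Therefore
$$\int_{|sz|>6b}(1+s^2z^2)\Delta\,dz\le4E\big[(1+(u-\eta)^2)\,1\{|u-\eta|>5b\}\big]\le Cb^2e^{-1/(4s^2)}.$$
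Multiply the inequality of Lemma 2 by $\alpha=2c_0\omega s^2/b^2$. For $c_0$ small enough, (6) and (7) give
$$\alpha D_2\le(D_1-D_2)+(D_2-D_3)+e^{-1/(4s^2)}.$$
Now $D_3\le D_2$, so (5) yields $(1+\alpha)D_3\le D_0+2e^{-1/(4s^2)}$. The lemma follows from $1/(1+\alpha)\le1-\alpha/2$ and $s\ge s_0$. ∎

### 3.3 Several dimensions

The next lemma is a form of the Gaussian entropy inequalities of Carlen et al. (2004) and Carlen and Cordero-Erausquin (2009). Its short proof is included.

**Lemma 4.** *Let $\nu$ have finite divergence $D$ from $N(0,I_d)$. For nonzero vectors $a_i$, let $D^{(i)}$ be the conditional divergence of the coordinate along $a_i$ given the projection on $a_i^\perp$. If $\sum_ia_ia_i^T\succeq\rho I$, then $\sum_i\|a_i\|^2D^{(i)}\ge\rho D$.*

*Proof.* Let $P_i$ be the projection on $a_i^\perp$ and $A=\sum_i\|a_i\|^2$. Then $\sum_i\|a_i\|^2P_i\preceq(A-\rho)I$. Run the Ornstein–Uhlenbeck flow $\nu_r$ from $\nu$. The flow commutes with each $P_i$, and the relative score of $P_i\nu_r$ is a conditional expectation of $P_i$ times the relative score of $\nu_r$. The relative Fisher informations therefore satisfy
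$$\sum_i\|a_i\|^2I(P_i\nu_r)\le(A-\rho)I(\nu_r).$$
Integrating over $r>0$ and using the chain rule gives $\sum_i\|a_i\|^2(D-D^{(i)})\le(A-\rho)D$. ∎

**Definition 3.** A *sample of radius $b$* consists of fixed triples $(x_i,\bar u_i,\omega_i)$ and independent labels $y_i\sim\mathrm{Ber}(\mu(x_i^T\theta))$, where
$$x_i\ne0,\qquad|x_i^T\theta-\bar u_i|\le b,\qquad0<\omega_i\le\dot\mu(x_i^T\theta).$$

**Theorem 1.** *There is a universal constant $C_1\ge1$ with the following property. Let $b,L\ge1$, and put*
$$\lambda=C_1b^2L,\qquad\xi=\frac1{2C_1bL}. \tag{8}$$
*Consider a sample of radius $b$ and size $n\le e^L$ for which $M=\sum_i\omega_ix_ix_i^T$ is invertible, $\|\theta\|_M^2\le e^L$, and $\|x_i\|_{M^{-1}}\le\xi$ for all $i$. Then a randomized polynomial-time algorithm returns a vector whose law is within total variation distance $e^{-L}$ of $N(\theta,2\lambda M^{-1})$.*

*Proof.* Start with $\Sigma=\lambda M^{-1}$ and $w\sim N(0,\Sigma)$. Draw $m=\lfloor n/12\rfloor$ indices independently and uniformly, and process them in order. An index that has appeared before is skipped. For a new index $i$, put
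$$\tau=\frac{\omega_i}{2\lambda},\qquad\Sigma'=(\Sigma^{-1}-\tau x_ix_i^T)^{-1},\qquad s_0^2=\|x_i\|_\Sigma^2,\qquad s^2=\|x_i\|_{\Sigma'}^2,\qquad v=\frac{\Sigma x_i}{s_0^2}.$$
Apply the scalar update with center $\bar u_i$ and label $y_i$ to $u=x_i^Tw$, obtaining $u'$. Replace $(w,\Sigma)$ by $(w+(u'-u)v,\Sigma')$.

Each index is used at most once, so throughout the run
$$\lambda M^{-1}\preceq\Sigma\preceq2\lambda M^{-1}.$$
At the end, add independent $N(0,2\lambda M^{-1}-\Sigma)$ noise to $w$ and return the result.

*One step.* The Sherman–Morrison formula gives $s_0^{-2}-s^{-2}=\tau$ and $\Sigma'=\Sigma+(s^2-s_0^2)vv^T$. Also
$$s^2\le2\lambda\xi^2=\frac{b^2}{2\lambda}=\frac1{2C_1L}.$$
Hence $\tau\ge\omega_is^2/b^2$ and $s^2=s_0^2(1+\tau s^2)\le2s_0^2$, as Lemma 3 requires.

The step leaves $w-(x_i^Tw)v$ unchanged. This vector has the same law under $N(\theta,\Sigma)$ and $N(\theta,\Sigma')$, and under either law it is independent of $x_i^Tw$.

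Condition on the first $l$ indices, which determine $\Sigma$. Let $D_l$ be the divergence of the conditional law of $w$ from $N(\theta,\Sigma)$. Unused labels are independent of $w$. If the next index $i$ is new, the chain rule and Lemma 3 give
$$D_{l+1}\le D_l-\frac{c_0}{b^2}\|a_i\|^2D_l^{(i)}+2e^{-C_1L/2},\qquad a_i=\sqrt{\omega_i}\,\Sigma^{1/2}x_i. \tag{9}$$
Here $D_l^{(i)}$ is the conditional divergence of Lemma 4 for the law of $\Sigma^{-1/2}(w-\theta)$. If the next index is skipped, then $D_{l+1}=D_l$.

*Averaging over the index.* Let $\mathcal G_l$ be the event that the sum of $\omega_ix_ix_i^T$ over the first $l$ draws, counted with repetition, is at most $M/2$. These events decrease with $l$. On $\mathcal G_l$ the unused indices satisfy
$$\sum_{i\text{ unused}}a_ia_i^T\succeq\tfrac12\Sigma^{1/2}M\Sigma^{1/2}\succeq\tfrac\lambda2I.$$
By (9) and Lemma 4,
$$E[D_{l+1}1_{\mathcal G_{l+1}}]\le e^{-c_0C_1L/(2n)}E[D_l1_{\mathcal G_l}]+2e^{-C_1L/2}.$$
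Since $d=\sum_i\omega_i\|x_i\|_{M^{-1}}^2\le n\xi^2/4$, one has $d\le n$, $n\ge16$ and $m\ge n/24$. Also $D_0=\|\theta\|_M^2/(2\lambda)\le e^L$. Therefore
$$E[D_m1_{\mathcal G_m}]\le e^{L-c_0C_1L/48}+2e^{L-C_1L/2}.$$

The matrix Chernoff bound (Tropp, 2012) states that a sum $W$ of independent positive semidefinite $d\times d$ matrices of norm at most $R$ satisfies $P(\|W\|\ge a)\le d\,(e\|EW\|/a)^{a/R}$ for $a\ge e\|EW\|$. After conjugation by $M^{-1/2}$, it applies with $R=\xi^2/4$, $\|EW\|\le1/12$ and $a=1/2$. This gives $P(\mathcal G_m^c)\le e^L2^{-2/\xi^2}$.

By Pinsker's inequality, the total variation distance in the theorem is at most $P(\mathcal G_m^c)+(E[D_m1_{\mathcal G_m}]/2)^{1/2}$. This is at most $e^{-L}$ when $C_1$ is large enough. ∎

## 4 Confidence bounds for designs with unrestricted leverage

A bandit algorithm cannot guarantee the leverage condition of Theorem 1, because it does not control the arm sets. The theorem will instead be applied to a subset of the data.

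From now on $L=C_2\log(2ST)$, where $C_2$ is a large universal constant. Consider a sample of radius $b\in[1,S]$ with at most $T$ points, all in the unit ball, and let $\xi$ be as in (8). For a subset $A$ of the sample, write
$$M_A=S^{-2}I+\sum_{i\in A}\omega_ix_ix_i^T.$$

**Definition 4.** A subset $A$ is *diffuse* if $\|x_i\|_{M_A^{-1}}\le\xi$ for every $i\in A$. The *core* of the sample is its largest diffuse subset.

The core exists because a union of diffuse sets is diffuse. It may be empty, and it does not depend on the labels. It is found by repeatedly deleting a point that violates the inequality, since such a point cannot belong to any diffuse subset of the points that remain.

**Lemma 5.** *Let $A$ be the core, and put $\beta(b)=C_3b\sqrt{L(k+L)}$ for a large universal constant $C_3\ge4C_1$. There is a randomized polynomial-time estimator $w$ such that, for every fixed set $\mathcal X$ of at most $K$ vectors,*
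$$P\Big(|x^T(w-\theta)|\le\beta(b)\|x\|_{M_A^{-1}}\text{ for all }x\in\mathcal X\Big)\ge1-T^{-3}.$$

*Proof.* Let $W$ be the span of the core. The estimator takes values in $W$. Both $W$ and $W^\perp$ are invariant under $M_A$. The component $x_\perp$ of $x$ contributes an error of at most $S\|x_\perp\|\le\|x\|_{M_A^{-1}}$. It is therefore enough to work inside $W$, with $\theta$ replaced by its projection. If $W=\{0\}$, take $w=0$.

Let $e_1,\dots,e_r$ be an orthonormal basis of $W$, where $r\le\min\{d,T\}$. Put $N=\lceil8/\xi^2\rceil$ and $a=S^{-1}\sqrt{8/N}$. Add to the core $N$ copies of each point $ae_l$, with center $0$ and weight $1/8$.

These artificial points contribute exactly $S^{-2}I$ to the design matrix. They satisfy $\|ae_l\|_{M_A^{-1}}\le aS\le\xi$. Their log-odds lie in $[-1,1]$, where $\dot\mu\ge1/8$. For $C_2$ large, the total number of points is at most $T(1+N)\le e^L$, and $\|\theta\|^2_{M_A}\le1+TS^2\le e^L$. Give the artificial points independent fair coins as labels, and run the algorithm of Theorem 1.

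Let $Q$ be the resulting law of all labels and internal randomness. Let $P$ be the law that would result if the artificial labels followed the logistic model. Under $P$, Theorem 1 applies. If $\zeta\sim N(0,2\lambda M_A^{-1})$, then with probability at least $1-e^{-L}$,
$$|x^T\zeta|\le C\sqrt{\lambda(k+L)}\,\|x\|_{M_A^{-1}}\quad\text{for all }x\in\mathcal X.$$
This follows from a union bound when $k=\log K$, and from the chi-square tail bound when $k=d$. So the failure event $F$ of the lemma has $P(F)\le2e^{-L}$.

Finally, if $\eta_j$ ranges over the artificial log-odds, then $\sum_j\eta_j^2\le Na^2S^2=8$, and
$$E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_j\cosh^2(\eta_j/2)\le\exp\Big(\sum_j\eta_j^2/4\Big)\le e^2.$$
By the Cauchy–Schwarz inequality, $Q(F)\le e\sqrt{2e^{-L}}\le T^{-3}$. ∎

The usual elliptical potential lemma does not apply to these widths, because a new point need not enter the core. The next lemma takes its place.

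**Lemma 6.** *Let $0<\epsilon\le\xi/2$. Suppose a sample $\Psi$ is built one point at a time. Suppose each new point $x$ satisfies $\|x\|_{M_A^{-1}}>\epsilon$, where $A$ is the core of the points that preceded it. Then*
$$\sum_{i\in\Psi}\omega_i\le\frac2{\epsilon^2}\log\det(S^2M_\Psi).$$

*Proof.* Let $E\subseteq\Psi$ minimize
$$\Phi(E)=\log\det(S^2M_E)-\frac{\epsilon^2}2\sum_{i\in E}\omega_i.$$
It is enough to show that $E$ is empty, since then $\Phi(\Psi)\ge\Phi(\emptyset)=0$.

For each $i\in E$, the inequality $\Phi(E)\le\Phi(E\setminus i)$ reads $\log(1+\omega_i\|x_i\|^2_{M_{E\setminus i}^{-1}})\le\omega_i\epsilon^2/2$. Because $e^{a/2}-1\le a$ on $[0,1]$,
$$\|x_i\|^2_{M_{E\setminus i}^{-1}}\le\epsilon^2. \tag{10}$$

Suppose $E$ is nonempty, and let $t$ be its most recent point. By (10), $M_E\preceq2M_{E\setminus t}$. For $i\in E\setminus t$, a second use of (10) gives
$$\|x_i\|^2_{M_{E\setminus t}^{-1}}\le2\|x_i\|^2_{M_E^{-1}}\le2\epsilon^2\le\xi^2.$$
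Thus $E\setminus t$ is diffuse, and it lies in the core $A$ of the points preceding $t$. Then $\|x_t\|_{M_A^{-1}}\le\|x_t\|_{M_{E\setminus t}^{-1}}\le\epsilon$, contrary to the hypothesis. ∎

## 5 A regret bound without context diversity

The algorithm uses the layering device of Auer (2002) and Chu et al. (2011). Level $0$ locates all log-odds to within a constant. Later levels use its estimates as centers and to set weights, which keeps both $\kappa$ and $B$ out of the leading term.

Let $J=\lceil\log_2T\rceil$ and $\epsilon_j=2^{-j-2}$. Put $b_0=B$, and $b_j=1$ for $j\ge1$. The algorithm keeps samples $\Psi_0,\dots,\Psi_J$, initially empty. Let $M_j$ be the matrix of the current core of $\Psi_j$, computed with radius $b_j$. In round $t$, set $\mathcal A_0=\mathcal X_t$ and do the following for $j=0,\dots,J$.

1. If some $x\in\mathcal A_j$ has $\beta(b_j)\|x\|_{M_j^{-1}}>\epsilon_j$, play the first such arm, store it with its reward in $\Psi_j$, and end the round. Its center and weight are
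$$(\bar u,\omega)=\begin{cases}(0,\ 1/\kappa),&j=0,\\ \big(x^Tw_{t,0},\ \tfrac12\dot\mu(x^Tw_{t,0})\big),&j\ge1.\end{cases}$$
2. Otherwise compute $w_{t,j}$ from $\Psi_j$ by Lemma 5, with fresh randomness, and set
$$\mathcal A_{j+1}=\Big\{x\in\mathcal A_j:\ x^Tw_{t,j}\ge\max_{x'\in\mathcal A_j}x'^Tw_{t,j}-2\epsilon_j\Big\}.$$

If the round passes level $J$, play any arm in $\mathcal A_{J+1}$ and store nothing.

**Theorem 2.** *The algorithm uses a number of arithmetic operations and random draws polynomial in $d$, $K$, $T$, $B$ and $\log S$. On every instance,*
$$R_T\le CL\sqrt{(k+L)\,\gamma V}+CB^2L(k+L)\,\kappa\gamma+2.$$
*In particular, $R_T\le CL^2\sqrt{dkV}+CB^2L^3\kappa dk$.*

*Proof.* The bound on the running time follows from the constructions above.

*Validity of the estimates.* Attach an independent uniform variable $U_{t,j}$ to each round and level. If round $t$ is stored at level $j$, generate its reward as $1\{U_{t,j}\le\mu(x_t^T\theta)\}$. Let $\mathcal F_j$ be generated by these variables and the estimator's random draws, over all rounds and all levels below $j$.

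The arm sets are fixed in advance, and the test in step 1 does not use the labels of its own level. By induction on $j$, and then on $t$, the following are $\mathcal F_j$-measurable: the rounds that reach level $j$, their sets $\mathcal A_j$, and all points, centers and weights stored in $\Psi_j$. Given $\mathcal F_j$, the labels in $\Psi_j$ are therefore independent and follow the logistic model.

Call the computation of $w_{t,j}$ successful if $|x^T(w_{t,j}-\theta)|\le\epsilon_j$ for all $x\in\mathcal A_j$. The sample $\Psi_0$ has radius $B$. By Lemma 5, each computation at level $0$ fails with probability at most $T^{-3}$.

The event that all computations at level $0$ succeed belongs to $\mathcal F_1$. On this event every center at a level $j\ge1$ is within $1/4$ of the true log-odds. By (1), the corresponding weight satisfies
$$\tfrac12e^{-1/4}\dot\mu(x^T\theta)\le\omega\le\dot\mu(x^T\theta). \tag{11}$$
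So $\Psi_j$ has radius $1$, and Lemma 5 applies conditionally on $\mathcal F_j$. The probability of any failure is at most $T(J+1)T^{-3}\le1/T$, which contributes at most $1$ to the regret. Assume from now on that there is no failure.

*Elimination.* The best arm $x_t^*$ is never eliminated. Every arm in $\mathcal A_{j+1}$ has log-odds within $4\epsilon_j=2^{-j}$ of the best. The rounds that are not stored thus contribute at most $T2^{-J}\le1$.

*Level 0.* Since $\beta(b)\ge2/\xi$, Lemma 6 applies at each level with $\epsilon=\epsilon_j/\beta(b_j)$. Also $\log\det(S^2M_{\Psi_j})\le\gamma$. At level $0$ all weights equal $1/\kappa$, so
$$|\Psi_0|\le32\,\beta(B)^2\kappa\gamma.$$
Each of these rounds contributes at most $1$.

*Levels $j\ge1$.* Put $v_t=\dot\mu(x_t^{*T}\theta)$ and $V_j=\sum_{t\in\Psi_j}v_t$. An arm stored at level $j$ has log-odds within $2^{1-j}\le1$ of the best. By (1) and (11), its regret is at most $e\,2^{1-j}v_t$ and its weight is at least $cv_t$. Lemma 6 gives $V_j\le C4^j\beta(1)^2\gamma$. The regret at level $j$ is therefore at most
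$$C2^{-j}V_j\le C\beta(1)\sqrt{\gamma V_j}.$$
Since $\sum_jV_j\le V$, these levels together contribute at most $C\beta(1)\sqrt{J\gamma V}$.

The first bound follows from $J\le CL$. The second follows from $\gamma\le CdL$ and $k+L\le CkL$. ∎

**Example 1.** The estimator works in the span of the stored points, and the algorithm uses only inner products. So the first bound of Theorem 2 holds in any reproducing kernel Hilbert space, with $k=\log K$. Suppose that $S$ is fixed, $K$ is polynomial in $T$, and $\gamma$ grows like $T^a$ with $1/2\le a<1$. A bound of order $\gamma\sqrt T$, or one with an additive term $\gamma^2$, is then at least linear in $T$. Theorem 2 gives the sublinear rate $T^{(1+a)/2}$, up to logarithms.

## 6 Lower bounds and the minimax rate

Each lower bound is first proved for a small block of coordinates. A *block* of dimension $d_0$ and horizon $n$ is a fixed sequence of $n$ arm sets in $\mathbb R^{d_0}$ together with a prior on $\theta$. The arm sets must meet the constraints of Definition 1, and the prior must be supported on $\|\theta\|_\infty\le B$. The *value* of the block is the least regret of any learner, averaged over the prior. It is enough to consider deterministic learners.

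**Lemma 7.** *Let $S\ge B\sqrt d$, $d_0\le d$ and $a,a'\in[1,\infty]$. Suppose that for every $n$ there is a block of dimension at most $d_0$ and value at least $c\min\{n,a\sqrt n,a'\}$. Then*
$$R_T^*\ge\frac c2\min\Big\{T,\ a\sqrt{dT/d_0},\ a'd/d_0\Big\}.$$

*Proof.* Place $r=\min\{T,\lfloor d/d_0\rfloor\}$ independent copies of the block on disjoint coordinates. Give them $n=\lfloor T/r\rfloor\ge T/(2r)$ rounds each, and offer only the zero arm in any remaining rounds. The parameter has norm at most $B\sqrt d$.

Observations from other copies are independent of the parameter of a given copy, so the values add. If $r=T$, the total is at least $cT$. Otherwise $r\ge d/(2d_0)$, and the bound follows. ∎

The first block is the standard hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

**Lemma 8.** *If $2^m\le K$, there is a block of dimension $m$ and value at least $c\min\{n,m\sqrt n\}$.*

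*Proof.* Offer the arms $a/m$ with $a\in\{-1,1\}^m$. Let $\theta=\delta\sigma$, where $\sigma$ is uniform on $\{-1,1\}^m$ and $\delta=\min\{1,m/\sqrt n\}$. By (1), changing one sign of $\sigma$ changes the law of the history by divergence at most $n(2\delta/m)^2/8\le1/2$. By Pinsker's inequality, in every round each sign of the chosen arm is wrong with probability at least $1/4$. Each wrong sign costs at least $2\dot\mu(1)\delta/m$, so the value is at least $cn\delta$. ∎

### 6.1 Arms with small reward variance

The other two blocks share one construction. Let $q=\lceil15B\rceil$. For words $a,\sigma\in\{1,\dots,q\}^m$, define
$$x_a=\frac1m\sum_{j=1}^me_{j,a_j}\in\mathbb R^{qm}.$$
Let $\theta_\sigma$ have entry $1$ in the positions $(j,\sigma_j)$ and entry $-B$ elsewhere. If $\alpha(a,\sigma)$ is the fraction of positions in which the words agree, then
$$x_a^T\theta_\sigma=-B+(B+1)\,\alpha(a,\sigma)\in[-B,1].$$

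Say that $a$ is *close* to $\sigma$ if $\alpha(a,\sigma)>1/(2B)$. A word that is not close has log-odds at most $1-B$. For fixed $a$ and uniform $\sigma$, the binomial tail bound gives
$$P(a\text{ is close to }\sigma)\le(2eB/q)^{m/(2B)}\le e^{-m/(2B)}. \tag{12}$$

In the next block the learner must either test many poor arms or forgo a good arm that is offered only occasionally. This is the trade-off of apple tasting (Helmbold et al., 2000).

**Lemma 9.** *There is a block of dimension at most $80B^3$ and value at least $c\min\{n,\sqrt{Kn},\kappa\}$.*

*Proof.* Put $h=\min\{n,\sqrt{Kn},e^B\}$. If $h<12$, use Lemma 8 with $m=1$. Otherwise $B>2$ and $\ell=\lfloor h/12\rfloor\ge1$.

Take $m=\lceil4B^2\rceil$, so that $qm\le80B^3$. Since $4\ell\le e^B$, a union bound in (12) shows that there are $4\ell$ words, no two of them close. Call these the codewords, and let $\sigma$ be uniform among them.

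Each round offers the zero arm and $K'=\min\{K-1,4\ell\}$ codewords, taken in cyclic order. Every codeword is offered at least $\lfloor nK'/(4\ell)\rfloor$ times. This number is at least $\ell$, because $n\ge\ell$ and $n(K-1)\ge h^2/2\ge4\ell^2$.

Consider a null environment in which every codeword returns $0$ and the zero arm returns a fair coin. Couple it with the true environment by generating both rewards from the same uniform variable in each round. The null run is independent of $\sigma$. Consider its first $\ell$ plays of codewords, or all such plays if there are fewer.

The probability that $\sigma$ is among these plays is at most $1/4$. The probability that one of them is a different codeword whose true reward would be $1$ is at most $\ell e^{1-B}\le1/4$. With probability at least $1/2$, neither happens. The two runs then coincide through the $\ell$-th such play, or to the end if there are fewer than $\ell$.

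In the first case the learner makes $\ell$ plays with log-odds at most $-1$ while the zero arm is available. In the second case it never plays $\sigma$, which has log-odds $1$ and is offered at least $\ell$ times. Either way the regret is at least $(\mu(1)-\mu(0))\ell\ge ch$. Since $\kappa\le4e^B$, the lemma follows. ∎

When all words are offered at once, the learner can combine many weak signals. The next lemma bounds how quickly it can do so.

**Lemma 10.** *If $m\ge40B^2$ and $q^m\le K$, there is a block of dimension $qm$, with the same arm set in every round, whose value is at least $c\min\{n,\kappa m^2/B^3\}$.*

*Proof.* Offer every word, and let $\sigma$ be uniform. Regret increases with the horizon, so it may be assumed that $n\le e^Bm^2/(100B^3)$. Let $F$ be the event that a word close to $\sigma$ is ever played. Off $F$, each round costs at least $\mu(1)-\mu(0)$. It is therefore enough to show that $P(F)\le1/2$.

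Replace the log-odds by $\min\{x_a^T\theta_\sigma,1-B\}$. This changes nothing until a close word has been played, so it does not change $P(F)$. Let $\mathcal H$ be the history in the modified model.

Changing one letter of $\sigma$ changes each of the modified log-odds by at most $2B/m$, and they all lie in $[-B,1-B]$. By (1), the two laws of $\mathcal H$ have divergence at most $6nB^2e^{-B}/m^2$. Since the letters are independent, the mutual information satisfies
$$I(\sigma;\mathcal H)\le\sum_{j=1}^mI(\sigma_j;\mathcal H\mid\sigma_{-j})\le\frac{6nB^2e^{-B}}m\le\frac{0.06\,m}B.$$

The condition $m\ge40B^2$ implies $\log n\le B+2\log m\le m/(4B)$. If $\sigma$ and $\mathcal H$ were independent, then by (12) the event $F$ would have probability at most $ne^{-m/(2B)}\le e^{-m/(4B)}$. Data processing for the indicator of $F$ now gives
$$P(F)\le\frac{I(\sigma;\mathcal H)+\log2}{m/(4B)}\le0.24+0.07<\frac12.\qquad∎$$

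### 6.2 The minimax rate

**Theorem 3.** *Suppose $d\ge80B^3$ and $S\ge B\sqrt d$, and put*
$$\rho=\min\Big\{T,\ \sqrt{KdT},\ \sqrt{dkT}+\kappa dk\Big\}.$$
*Then, for all $K,T\ge2$,*
$$\frac{c\,\rho}{(\log\kappa)^6}\ \le\ R_T^*\ \le\ C(\log\kappa)^2\log^3(2ST)\,\rho.$$

*Proof.* Note that $B\le\log\kappa$. The bound $R_T^*\le T$ is trivial, and Theorem 2 gives the third term of the upper bound.

For the second term, use Theorem 1 of Foster and Rakhlin (2020). It applies to $K$ arms with rewards in $[0,1]$ whose mean function lies in a class that has an online square-loss regression algorithm with regret $R_{\rm sq}$. It gives bandit regret at most $C\sqrt{KT(R_{\rm sq}+\log(2/\delta))}$ with probability at least $1-\delta$. Exponential weights on a $1/T$-net of the parameter ball has $R_{\rm sq}\le Cd\log(2ST)$. Taking $\delta=1/T$ gives $R_T^*\le C\sqrt{KdT\log(2ST)}$.

For the lower bound, note that $\rho\le\rho_1+\rho_2$, where
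$$\rho_1=\min\{T,\sqrt{dkT}\},\qquad\rho_2=\min\{T,\sqrt{KdT},\kappa dk\}.$$
Lemmas 7 and 8, with $m=\min\{d,\lfloor\log_2K\rfloor\}\ge k/2$, give $R_T^*\ge c\rho_1$.

If $k<700B^3$, Lemmas 7 and 9 give
$$R_T^*\ge\frac c{B^3}\min\{T,\sqrt{KdT},\kappa d\}\ge\frac{c\rho_2}{B^6}.$$

If $k\ge700B^3$, take $m=\lfloor k/q\rfloor$. Then $m\ge40B^2$ and $m\ge k/(32B)$. Also $qm\le d$ and $q^m\le e^{qm}\le K$. Lemmas 7 and 10 give
$$R_T^*\ge c\min\{T,\kappa dk/B^5\}\ge\frac{c\rho_2}{B^5}.\qquad∎$$

**Example 2.** Suppose $K\le\kappa$, so that $k$ is itself a logarithmic factor. As the horizon grows, the minimax regret passes through the four regimes of Table 2. In the second regime, the regret grows like $\sqrt K$, although the log-odds are linear. In the third regime, the regret is flat up to logarithms. The rate for linear rewards is reached only when $T$ is of order $\kappa^2d$.

| Horizon | Minimax regret |
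|---|---|
| $T\le Kd$ | $T$ |
| $Kd\le T\le\kappa^2d/K$ | $\sqrt{KdT}$ |
| $\kappa^2d/K\le T\le\kappa^2d$ | $\kappa d$ |
| $T\ge\kappa^2d$ | $\sqrt{dT}$ |

*Table 2: The rate in Theorem 3 for $K\le\kappa$, up to logarithmic factors.*

**Example 3.** Suppose $K\ge e^d$, $d\ge700B^3$ and $S\ge B\sqrt d$. A single block from Lemma 10, with $m=\lfloor d/q\rfloor$, forces regret at least $c\min\{T,\kappa d^2/B^5\}$ on a fixed arm set. So, with $\kappa$ defined by the range of the log-odds, the additive term $\kappa d^2$ in the bounds for general arm sets (Faury et al., 2020; Abeille et al., 2021) cannot be lowered by any power of $\kappa$ or of $d$.

## 7 Conclusion

This paper identified the minimax regret of contextual logistic bandits, up to logarithmic factors, jointly in the dimension, the number of arms, the horizon and $\kappa$. Relative to linear rewards, the logistic link adds a cost of $\kappa d\min\{d,\log K\}$, unless the generic rate $\sqrt{KdT}$ or the trivial rate $T$ is smaller. The upper bound combines an estimator whose error is nearly Gaussian with a potential argument that allows observations of large leverage to be set aside.

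The results have some limits. The arm sets must be chosen without regard to the learner's actions, and a bound on the log-odds must be known. The matching lower bound requires $S\ge B\sqrt d$ and a dimension at least of order $\log^3\kappa$. Theorem 2 holds without these two conditions, but its additive term is not claimed to be optimal when they fail. The powers of the logarithms have not been optimized.
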